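# Learning smooth relationships from independent samples: quasi-analyticity is the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone relationship between two variables can be learned from two independent samples, one for each variable, but under Gaussian noise only at the rate $\log\log n/\log n$. We determine how smooth the relationship must be for a faster power of $\log n$ to be possible. Hölder smoothness of any order, and even Gevrey smoothness, leave the order of the minimax integrated risk unchanged. Over a Denjoy–Carleman class of relationships with a small prescribed minimal increase, the risk is $(\log n)^{-1+o(1)}$ if the class is not quasi-analytic, and it decays faster than every power of $\log n$ if it is. For analytic relationships the risk is $\exp(-(c+o(1))\sqrt{\log n})$, and we compute $c$.

## 1 Introduction

Related variables are often recorded by different institutions, on different people. A tax office holds a sample of incomes $X$, a land registry holds a sample of house prices $Y$, and one would like to know the function $h$ in
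$$Y=h(X)+\epsilon .$$
No pair $(X,Y)$ is observed. Carpentier and Schlüter [4] showed that $h$ can still be learned if it is increasing and the law of $\epsilon$ is known. They deconvolve the law of $Y$ and match the resulting quantiles with those of $X$. Their Theorem 3.2 turns the accuracy of the deconvolution into an error bound for $h$, under a Hölder condition on $h$.

With Gaussian noise this is slow. Rigollet and Weed [13] proved, in a fixed design version of the problem, that the minimax rate over all bounded monotone functions is $\log\log n/\log n$. Balabdaoui, Doss and Durot [1] gave upper bounds for several types of noise, and Durot and Mukherjee [7] studied minimax rates under vanishing noise. These three papers assume no smoothness of $h$. Rigollet and Weed point out that the optimality of [4] over smooth classes is unknown, and they leave open whether smoothness gives better rates.

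One would expect that it does. In ordinary deconvolution, each additional derivative of the unknown density gains a power of $\log n$ [8, 5]. But the unknown density here is that of $h(X)$, which can be very rough where a smooth $h$ is nearly flat.

We answer the question for independent samples and Gaussian noise. No number of derivatives improves the rate. An improvement by a power of $\log n$ requires a quasi-analytic class, in which a function is determined by its Taylor series at one point. Once nearly constant functions are excluded, quasi-analyticity is also sufficient, and the rate jumps past every power of $\log n$.

Like [13], we compare distributions through their moments, following [3, 11, 15]. The main new ingredients are pairs of indistinguishable functions with all derivatives under control, and a stability inequality for quasi-analytic classes.

Section 2 fixes the model, Section 3 states the results, and Section 4 compares them on examples. All proofs are in the Appendix.

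## 2 Setting

### 2.1 Presentation of the model

A *link* is a continuous non-decreasing function $h:[0,1]\to[-1,1]$. The variable $X\in[0,1]$ has an unknown distribution function $F$, with density at least $1/M$ for a fixed $M\ge1$. The response is $Y=h(X)+\epsilon$. The noise is independent of $X$ and has the $\mathcal N(0,\sigma^2)$ density $\xi$, with $\sigma>0$ known. Norms of links refer to Lebesgue measure on $[0,1]$.

**Assumption 2.1 (Smoothness of the link).** Let $1\le\lambda_1\le\lambda_2\le\cdots$ and $\kappa\in[0,1]$. The class $\mathcal H(\lambda,\kappa)$ consists of the infinitely differentiable links such that
$$\|h^{(k)}\|_\infty\le k!\,\lambda_k^k\quad\text{for all }k\ge1,\qquad h(1)-h(0)\ge\kappa .$$

**Remark on the smoothness assumption.** A bounded sequence $\lambda$ gives analytic links, and $\lambda_k=k^s$ gives a Gevrey class of order $1+s$. The class is called *quasi-analytic* if
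$$\sum_{k\ge1}\frac1{k\lambda_k}=\infty. \tag{1}$$
By the Denjoy–Carleman theorem [9, Theorem 1.3.8], (1) holds exactly when the derivative bounds prevent a non-constant function from having all its derivatives vanish at one point.

### 2.2 Data

We observe i.i.d. copies $\mathbf X=(X_1,\dots,X_n)$ of $X$ and, independently, i.i.d. copies $\mathbf Y=(Y_1,\dots,Y_n)$ of $Y$.

**Objective: for a class $\mathcal H$ of smooth links, find the order of**
$$R_n(\mathcal H)=\inf_{\hat h}\ \sup_{h\in\mathcal H,\,F}\ \mathbb E\|\hat h-h\|_1 .$$

**Remark on contextual variables.** The main procedure of [4] first matches the data on discrete contextual variables and then learns a separate link in each cell. Our model describes one cell.

## 3 Methods and results

### 3.1 Main procedure and results

All upper bounds are attained by the following variant of the denoised method of moments [15]. We write $\mathrm{He}_k$ for the monic Hermite polynomials of the standard normal law.

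> **Algorithm 1: Moment projection**
>
> **Input:** $\mathbf X$, $\mathbf Y$, $\sigma$, a class $\mathcal H$, an integer $K$.
>
> **Main procedure:** For $1\le k\le K$, compute $\hat\mu_k=n^{-1}\sum_i\sigma^k\mathrm{He}_k(Y_i/\sigma)$.
>
> **Output:** A minimiser $\hat h$ over $g\in\mathcal H$ of $\max_{k\le K}\big|n^{-1}\sum_ig(X_i)^k-\hat\mu_k\big|$.

Our classes are compact in the uniform norm, so a measurable minimiser exists. The first theorem locates the threshold.

**Theorem 3.1.**

(i) *If (1) fails, there is $\kappa_0=\kappa_0(\lambda)>0$ such that, for all $\kappa\in[0,\kappa_0]$, all $\zeta>0$ and all large $n$,*
$$(\log n)^{-1-\zeta}\le R_n(\mathcal H(\lambda,\kappa))\le C\,\frac{\log\log n}{\log n}.$$

(ii) *If (1) holds and $\kappa>0$, there are $c>0$ and $n_0$ such that Algorithm 1 with $K=\lfloor\log n/(2\log\log n)\rfloor$ satisfies, for all $n\ge n_0$ and $k\ge2$,*
$$\sup_{h\in\mathcal H(\lambda,\kappa),\,F}\mathbb E\|\hat h-h\|_\infty\le\Big(\frac{k^2\lambda_k}{(\log n)^{c}}\Big)^k+n^{-1/11}.$$
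*In particular, $R_n(\mathcal H(\lambda,\kappa))=o((\log n)^{-r})$ for every $r$.*

See Subsections A.3 and A.4 for the proof.

Informally, a link with slope $\delta$ on a fixed interval puts a fixed mass in a window of width $\delta$, where an oscillation of wavelength $\delta$ can be hidden. To be invisible, the oscillation needs tails reaching far outside the window. The link must therefore grow, and slowly enough for these tails to remain smooth as functions of $x$. Its $j$-th doubling uses a length of about $1/\lambda_{2^j}$. These lengths have a finite sum exactly when (1) fails.

In Gevrey classes, not even the factor $\log\log n$ can be removed.

**Theorem 3.2.** *Suppose that $\inf_k\lambda_k/k^s>0$ for some $s>0$. For $\kappa\in[0,\kappa_0]$ and all large $n$,*
$$c\,\frac{\log\log n}{\log n}\le R_n(\mathcal H(\lambda,\kappa))\le C\,\frac{\log\log n}{\log n}.$$

See Subsection A.5 for the proof. It uses two links with equal moments. Multiplying both by a small constant puts them in any given Hölder ball, of any order and radius, so the lower bound holds there too.

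All our lower bounds hold with $F$ known and uniform. They also bound the largest pointwise risk from below. Thus Theorem 3.2 of [4] cannot be brought below $\log\log n/\log n$ by assuming more derivatives of $h$, whatever estimator is used.

**Remark on the slope.** Theorem 3.1(ii) uses (1) and $\kappa>0$ only to obtain a uniform inequality $h(x')-h(x)\ge c(x'-x)^m$ for $x<x'$. Its conclusion therefore holds for every $\lambda$ if the class is restricted by a positive lower bound on $h'$.

### 3.2 Special case when $h$ is analytic or nearly so

In the smallest classes we can also allow nearly constant links. For $\rho>1$, let $\mathcal A_\rho$ be the set of links that extend holomorphically to $\{|z|<\rho\}$ with modulus at most $1$. For $d\ge1$, let $\mathcal P_d$ be the set of polynomial links of degree at most $d$.

**Theorem 3.3.**

(i) *If $\lambda_k=O(\log k)$, then $R_n(\mathcal H(\lambda,0))\le\exp(-(\log n)^c)$ for some $c>0$ and all large $n$.*

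(ii) *As $n\to\infty$,*
$$R_n(\mathcal A_\rho)=\exp\Big(-(1+o(1))\sqrt{\tfrac12\log\rho\,\log n}\Big).$$

(iii) *$R_n(\mathcal P_d)\asymp n^{-1/(2d+2)}$.*

See Subsection A.6 for the proof. By (ii), even analytic links cannot be learned at a polynomial rate.

## 4 Examples

The table lists the risks when no minimal increase is imposed ($\kappa=0$).

| Class of links | Minimax integrated risk |
|---|---|
| Hölder, any order | $\asymp\log\log n/\log n$ |
| Gevrey, any order above $1$ | $\asymp\log\log n/\log n$ |
| $\lambda_k=\log^\alpha(k+2)$, $\alpha>1$ | $(\log n)^{-1+o(1)}$ |
| $\lambda_k=\log^\alpha(k+2)$, $0\le\alpha\le1$ | at most $\exp(-(\log n)^c)$ |
| $\mathcal A_\rho$ | $\exp\big(-(1+o(1))\sqrt{\tfrac12\log\rho\log n}\big)$ |
| $\mathcal P_d$ | $\asymp n^{-1/(2d+2)}$ |

The jump is at $\alpha=1$. For $\alpha>1$, an error $\delta$ requires $\exp(\delta^{-1+o(1)})$ observations. For $\alpha\le1$, $\exp(\log^C(1/\delta))$ observations suffice.

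## Conclusion

For independent samples with Gaussian noise, bounds on the derivatives of a monotone link improve the exponent of $\log n$ only if they make the class quasi-analytic. Some finer questions remain open. Between the Gevrey and quasi-analytic classes, we identify the exponent of $\log n$ but not the lower order factors. For a general quasi-analytic class, we neither find the exact rate nor treat $\kappa=0$.

## References

[1] F. Balabdaoui, C. R. Doss and C. Durot. Unlinked monotone regression. *J. Mach. Learn. Res.* 22, 2021.

[2] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1, 1953.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[4] A. Carpentier and T. Schlüter. Learning relationships between data obtained independently. *AISTATS*, 2016.

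[5] I. Dattner, A. Goldenshluger and A. Juditsky. On deconvolution of distribution functions. *Ann. Statist.* 39, 2011.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[10] K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constr. Approx.* 6, 1990.

[11] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

[12] F. Nazarov, M. Sodin and A. Volberg. Lower bounds for quasianalytic functions, I. arXiv:math/0208233, 2002.

[13] P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 2019.

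[14] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[15] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

## A Proofs and technical results

Positive constants $c,C$ may change from line to line. They depend only on $\sigma$, $M$, the class, and parameters declared fixed.

We use four classical facts of approximation theory (see e.g. [6]). Here $P$ is a polynomial of degree at most $d$, $I$ is an interval of length $r$, and $G(z)=\log|z+\sqrt{z^2-1}|\ge0$.

- **Bernstein:** $|P(z)|\le e^{dG(z)}\max_{[-1,1]}|P|$ for $z\in\mathbb C$.
- **Markov:** $\max_I|P^{(k)}|\le(2d^2/r)^k\max_I|P|/k!$.
- **Korkin–Zolotarev:** if $P$ is monic of degree $d$, then $\int_I|P|\ge4^{-d}r^{d+1}$.
- **Jackson:** a function on $[-1,1]$ with Hölder exponent $\alpha\le1$ and constant $L$ is uniformly within $CLd^{-\alpha}$ of a polynomial of degree less than $d$.

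### A.1 Moments of the link

The two lemmas of this subsection are standard [3, 11, 13, 15]. Put
$$\Delta_K(g,h)=\max_{k\le K}\Big|\int(g^k-h^k)\,dF\Big|.$$

**Lemma A.1 (Estimation through moments).** *Algorithm 1 satisfies $\mathbb E\Delta_K(\hat h,h)\le(CK)^{K/2}n^{-1/2}$. Moreover, for links $g,h$ and polynomials $\Phi$ of degree at most $K$,*
$$\Big|\int(\Phi(h)-\Phi(g))\,dF\Big|\le5^K\Delta_K\max_{[-1,1]}|\Phi|,\qquad\|g-h\|_1\le\frac CK+C5^K\Delta_K. \tag{2}$$

*Proof.* We have $\sigma^k\mathrm{He}_k(y/\sigma)=\mathbb E(y+i\epsilon')^k$ with $\epsilon'\sim\xi$. So $\hat\mu_k$ is unbiased for $\int h^kdF$, with variance at most $(Ck)^k/n$.

Let $\hat F$ be the empirical distribution function of $\mathbf X$. For a link $g$, the function $g^k$ has total variation at most $2$, so $|\int g^kd(\hat F-F)|\le2\|\hat F-F\|_\infty$. Comparing the criterion at $\hat h$ and at $h$ gives
$$\Delta_K(\hat h,h)\le2\max_{k\le K}\Big|\hat\mu_k-\int h^kdF\Big|+4\|\hat F-F\|_\infty.$$
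Taking expectations proves the first claim.

Bernstein's inequality on the unit circle bounds each coefficient of $\Phi$ by $(1+\sqrt2)^K\max_{[-1,1]}|\Phi|$. This gives the first part of (2).

Let $F_g,F_h$ be the distribution functions of $g(X),h(X)$, and put $\varphi(y)=\int_0^y\operatorname{sign}(F_g-F_h)$. The sets $\{g\le y\}$ and $\{h\le y\}$ are nested, so
$$\int|g-h|\,dF=\int|F_g-F_h|=\int(\varphi(h)-\varphi(g))\,dF.$$
Apply Jackson's theorem to the $1$-Lipschitz function $\varphi$. ∎

For $K=\lfloor\log n/(2\log\log n)\rfloor$ and large $n$, we get
$$\mathbb E[5^K\Delta_K(\hat h,h)]\le n^{-1/5}. \tag{3}$$
Together with (2), this proves the upper bounds in Theorems 3.1(i) and 3.2. It applies to any compact class of links.

**Lemma A.2 (Two hypotheses).** *Let $h_0,h_1\in\mathcal H$, let $U$ be uniform on $[0,1]$, and let $p_i$ be the density of $h_i(U)+\epsilon$.*

(a) *If $n\int|p_1-p_0|\le1$ or $n\chi^2(p_1,p_0)\le1/2$, then $R_n(\mathcal H)\ge\|h_1-h_0\|_1/4$.*

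(b) *If $|h_i|\le a\le1$ and the first $K\ge1$ moments of $h_0(U)$ and $h_1(U)$ agree, then $\chi^2(p_1,p_0)\le(Ca)^{2K+2}/(K+1)!$.*

*Proof.* Part (a) is Le Cam's bound, since the two laws of the data are within $1/2$ in total variation.

For (b), translate by the common mean, so that $h_i(U)$ becomes a centred variable $W_i$ with $|W_i|\le2a$. Then
$$\frac{p_i(y)}{\xi(y)}=\sum_k\frac{\mathrm{He}_k(y/\sigma)\,\mathbb EW_i^k}{\sigma^kk!},$$
and $p_0\ge e^{-2/\sigma^2}\xi$ by Jensen's inequality. Orthogonality gives $\chi^2\le4e^{2/\sigma^2}\sum_{k>K}(2a/\sigma)^{2k}/k!$. ∎

### A.2 Construction of pairs of smooth links

In this subsection (1) fails. Call a non-decreasing sequence $\ell$ *admissible* if
$$\ell_1=1,\qquad\ell_k/k\text{ is non-increasing},\qquad\ell_k=o(\lambda_k),\qquad\sum_k\frac1{k\ell_k}<\infty.$$

Such a sequence exists. By dominated convergence, choose $u_i>0$ with $\sum_kk^{-1}\min(1/\lambda_k,u_i)\le2^{-i}$, and put $w_k=\sum_{i\ge1}\min(1/\lambda_k,u_i)$. Then $w$ is non-increasing, $\sum w_k/k\le1$ and $\lambda_kw_k\to\infty$. The sequence $\ell_k=kw_1/(w_1+\dots+w_k)$ is admissible, because $\ell_k\le w_1/w_k$ and $\sum1/(k\ell_k)\le2/w_1$.

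For $N\ge k$ we have $\ell_N\le\ell_kN/k$ and $(cN/k)^k\le e^{cN}$. Hence, for every $c>0$, there is $C$ such that
$$\ell_{\max(k,N)}^k\,e^{-cN}\le(C\ell_k)^k\qquad(k,N\ge1). \tag{4}$$

A family of smooth functions on $\mathbb R$ is *$\ell$-bounded* if $|u^{(k)}|\le C^{k+1}k!\,\ell_k^k$ for all members $u$ and all $k\ge0$, with $\ell_0=1$. Products and fixed affine changes of variable preserve this property. Since $\ell_k=o(\lambda_k)$, a small fixed multiple of an $\ell$-bounded family satisfies
$$|u|\le\tfrac12,\qquad|u^{(k)}|\le\tfrac12k!\,\lambda_k^k\quad(k\ge1). \tag{5}$$

Let $a_k$ be proportional to $1/(k\ell_k)$ with $\sum a_k=1$, and let the $U_k$ be independent and uniform on $[0,1]$. The *step* $S$ of $\ell$ is the distribution function of $\sum a_kU_k$ (compare [9, Theorem 1.3.5]). It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It is $\ell$-bounded, since $|S^{(k)}|\le2^k/(a_1\cdots a_k)$.

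Using one such step, fix $\kappa_0>0$ so that $h_*(x)=\kappa_0S(2x-1)$ satisfies (5).

The next lemma perturbs the argument of a link, which changes the law of $h(U)$ in an exactly linear way. Its first step is a form of the classical inverse function theorem for Denjoy–Carleman classes.

**Lemma A.3 (Transport).** *Fix an admissible $\ell$ and $B>0$. Consider pairs $(g,\beta)$ from an $\ell$-bounded family, with $g$ non-decreasing and $g'=\beta=0$ outside $[-B,B]$. There are constants $a,c_0>0$ such that each pair yields $h_0,h_1\in\mathcal H(\lambda,\kappa_0)$ with*
$$\|h_1-h_0\|_1=c_0\int|\beta|g',\qquad\int_0^1\big(\Phi(h_0)-\Phi(h_1)\big)=c_0\int\Phi'(ag)\,\beta g'\quad\text{for all }\Phi\in C^1(\mathbb R).$$

*Proof.* As $\ell_j\le j\le2^j$, there is $A$ such that $|g^{(j)}|$ and $|\beta^{(j)}|$ are at most $A^jj!\,\ell_j^{j-1}$ for $j\ge1$. Put $\eta=1/(8A)$ and $\Theta(x)=x+\eta\beta(x)$. This is an increasing diffeomorphism, equal to the identity outside $[-B,B]$. Let $g_0=g$ and $g_1=g\circ\Theta^{-1}$.

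We check that the functions $g_1$ are $\ell$-bounded. Let $P,Q$ be the Taylor polynomials of order $k$ of $g,\beta$ at a point $x$. On the complex disc of radius $r=1/(2A\ell_k)$ about $x$, we have $|P'|,|Q'|\le4A$. So $z+\eta Q(z)$ has derivative within $1/2$ of $1$ there. It therefore has a holomorphic inverse on the disc of radius $r/2$ about $\Theta(x)$, with derivative bounded by $2$.

The composition of $P$ with this inverse has derivative bounded by $8A$. It agrees with $g_1$ to order $k$ at $\Theta(x)$. Cauchy's estimate gives the required bound
$$|g_1^{(k)}(\Theta(x))|\le8A\,(k-1)!\,(4A\ell_k)^{k-1}.$$

Now set $h_i(x)=a\,g_i(4Bx-B)+h_*(x)$, with $a$ so small that the first term satisfies (5). Then $h_i\in\mathcal H(\lambda,\kappa_0)$. The two links agree on $[1/2,1]$, and $h_*$ vanishes on $[0,1/2]$. A substitution and an integration by parts give
$$\int\big(\Phi(ag_0)-\Phi(ag_1)\big)=-\eta\int\Phi(ag)\beta'=a\eta\int\Phi'(ag)\beta g'.$$
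By Fubini's theorem,
$$\int|g_1-g_0|=\int g'(x)|\Theta(x)-x|\,dx=\eta\int|\beta|g'.$$
Take $c_0=a\eta/(4B)$. ∎

### A.3 Proof of Theorem 3.1(i)

Only the lower bound remains. Fix an admissible $\ell$ and $\gamma\in(1/2,1)$. For $j\ge0$ put
$$s_j=\ell_{2^{2^j}},\qquad y_0=0,\qquad y_{j+1}=y_j+2^{j+3}/s_j.$$
Two applications of Cauchy's condensation test show that $y_j$ increases to a finite limit $y_\infty$. In particular $s_j\ge c2^j$.

For a large parameter $t$, let $t_j=\min(s_j,t)$ and
$$H(z)=\sum_{j\ge0}2^{-j}e^{-t_jy_j}\sinh(t_jz).$$
This is an odd entire function with non-negative Taylor coefficients. Thus it is an increasing bijection of $\mathbb R$, and $|H(z)|\le H(|z|)\le e^{t|z|}$.

Let $J\ge1$ be the first index with $s_J>t$, so that $2^J\le Ct$. Since $e^{-u}\sinh(u+v)\ge\sinh v$ for $u,v\ge0$,
$$H(x)\ge2^{-j}\sinh(t_j(x-y_j))\qquad(x\ge y_j). \tag{6}$$

**Lemma A.4 (Slow growth).** *Let $x\ge0$, $N=\lceil(1+H(x))^\gamma\rceil$ and $r=1/(4\ell_N)$. Then $H(x+r)\le e(1+H(x))$.*

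*Proof.* Let $j$ be the largest index in $\{0,\dots,J\}$ with $y_j\le x$. We claim that $r\le1/s_{j+1}$. For $j=0$ this holds because $s_1\le4$. For $j\ge1$, inequality (6) at index $j-1$ gives
$$H(x)\ge2^{1-j}\sinh(2^{j+2})\ge2^{2^{j+2}}.$$
Hence $N\ge2^{2^{j+1}}$ and $\ell_N\ge s_{j+1}$, which proves the claim.

If $j=J$, then $t_ir\le1$ for all $i$. If $j<J$, then $t_ir\le1$ for $i\le j+1$, and $x+r\le y_{j+2}\le y_i$ for $i\ge j+2$. In all cases, the $i$-th term of $H(x+r)$ is at most $e$ times the $i$-th term of $H(x)$, plus $e2^{-i-1}$. Sum over $i$. ∎

**The perturbation.** Let $\Psi(w)=\exp(-(1-iw)^\gamma)$, with the principal branch. Since $\gamma<1$, we have $\operatorname{Re}z^\gamma\ge c|z|^\gamma$ in a sector slightly wider than the right half-plane. Consequently
$$|\Psi(w)|\le e^{-c|w|^\gamma}\quad\text{if }\operatorname{Im}w\ge0, \tag{7}$$
$$|\Psi(w)|\le e^{-c(1+|y|)^\gamma}\quad\text{if }y\in\mathbb R\text{ and }|w-y|\le c(1+|y|), \tag{8}$$
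and $\Psi$ is holomorphic on these sets.

Take $x,N,r$ as in Lemma A.4. That lemma and Schwarz's lemma give
$$|H(z)-H(x)|\le4(1+H(x))|z-x|/r\qquad(|z-x|\le r).$$
By (8), $\Psi\circ H$ is holomorphic and bounded by $e^{-cN}$ on the disc of radius $cr$ about $x$. Therefore
$$|(\Psi\circ H)^{(k)}(x)|\le k!\,(C\ell_N)^ke^{-cN}.$$
Negative $x$ are symmetric. By (4), $\Psi\circ H$ is $\ell$-bounded, uniformly in $t$.

**The two links.** Fix $B>y_\infty+2$ and put
$$\delta=e^{-t(B+2)},\qquad W=e^{t(B-2-y_\infty)}.$$
By (6) at index $J$, we have $H(B-1)\ge W$ for large $t$.

The cutoff $\chi_B(x)=S(B+1+x)S(B+1-x)$ equals $1$ on $[-B,B]$ and vanishes outside $[-B-1,B+1]$. Define
$$g(x)=\delta\int_0^xH'\chi_B,\qquad\beta=\chi_{B-1}\operatorname{Re}(\Psi\circ H).$$
Since $|\delta H(z)|\le1$ for $|z|\le B+2$, we have $|\delta H^{(k)}|\le k!$ on $[-B-1,B+1]$. So $g$ and $\beta$ are $\ell$-bounded uniformly in $t$. Lemma A.3, with $B+1$ in place of $B$, provides $h_0$ and $h_1$.

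On the support of $\beta$ we have $g=\delta H$. Substitute $w=H(x)$ and write $\tilde\chi=\chi_{B-1}\circ H^{-1}$, which equals $1$ on $[-W,W]$. Then
$$\|h_1-h_0\|_1=c_0\delta\int\tilde\chi\,|\operatorname{Re}\Psi|\ge c\delta,$$
$$p_1(y)-p_0(y)=c_0\delta\operatorname{Re}\int_{\mathbb R}\xi'(y-a\delta w)\,\Psi(w)\,\tilde\chi(w)\,dw.$$

**Indistinguishability.** By (7), replacing $\tilde\chi$ by $1$ changes the last expression by at most $Ce^{-cW^\gamma}$ in $L^1(dy)$. The integrand is then holomorphic in $w$, and we move the contour to $\operatorname{Im}w=W$.

Since $a\delta W\to0$, the integral $\int|\xi'(y-a\delta w)|\,dy$ is bounded on the new contour. A second use of (7) yields
$$\int|p_1-p_0|\le Ce^{-cW^\gamma}.$$
Choose $t$ so that $W=(C'\log n)^{1/\gamma}$, with $C'$ large. Lemma A.2(a) gives
$$R_n(\mathcal H(\lambda,\kappa))\ge c\delta\ge c\,(\log n)^{-\frac{B+2}{\gamma(B-2-y_\infty)}}.$$
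The exponent tends to $-1$ as $\gamma\uparrow1$ and $B\to\infty$. ∎

### A.4 Proof of Theorem 3.1(ii)

**Lemma A.5 (Bounded order of flatness).** *If (1) holds and $\kappa>0$, there are $m\ge1$ and $c>0$ such that $h(x+t)-h(x)\ge ct^m$ for all $h\in\mathcal H(\lambda,\kappa)$ and $0\le x\le x+t\le1$.*

*Proof.* The set $\mathcal H(\lambda,\kappa)\times[0,1]$ is compact when the first factor has the $C^\infty$ topology. No link in the class is constant. By the Denjoy–Carleman theorem, the open sets $\{(h,x):h^{(j)}(x)\ne0\}$, $j\ge1$, cover this compact set. Hence $\max_{1\le j\le m}|h^{(j)}(x)|\ge c$ uniformly, for some $m$.

Monotonicity, Taylor's formula and the equivalence of norms on polynomials of degree at most $m$ give
$$h(x+t)-h(x)=\max_{0\le u\le t}|h(x+u)-h(x)|\ge ct^m-Ct^{m+1}.$$
This settles small $t$. Larger $t$ follow by monotonicity. ∎

Let $v=h-\hat h$ and $\delta=\|v\|_\infty$. By (3), the event $5^K\Delta_K\le n^{-1/10}$ has probability at least $1-n^{-1/10}$. We work on this event and assume $\delta>0$. By (2), $\|v\|_1\le C/K$. As $v$ is $\lambda_1$-Lipschitz, $\delta\le CK^{-1/2}\le1$ for large $n$.

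Let $k\ge2$ and $\Lambda=6k^2\lambda_k\delta^{-1/k}$. Every $x$ lies in a subinterval of $[0,1]$ of length $\delta^{1/k}/\lambda_k$. On it, the Taylor polynomial of $v$ of order $k-1$ at $x$ is bounded by $3\delta$. Markov's inequality gives $\|v'\|_\infty\le\Lambda\delta$. So $|v|\ge\delta/2$ on an interval of length $1/(2\Lambda)$, and
$$\int v^2dF\ge\frac{\delta^2}{8M\Lambda}.$$

*First case: $\Lambda>K^{1/(5m)}$.* The definition of $\Lambda$ gives $\delta\le(6k^2\lambda_kK^{-1/(5m)})^k$.

*Second case: $\Lambda\le K^{1/(5m)}$.* Let $\varphi=v\circ h^{-1}$ on $[h(0),h(1)]$, extended continuously by constants to $[-1,1]$. By Lemma A.5, $\varphi$ has Hölder exponent $1/m$ and constant $C\Lambda\delta$. Jackson's theorem gives a polynomial $p$ of degree less than $K$ with $|p-\varphi|\le C\Lambda\delta K^{-1/m}$. For $y$ between $\hat h(x)$ and $h(x)$,
$$|p(y)-v(x)|\le C\Lambda\delta\,(K^{-1/m}+\delta^{1/m})\le C\Lambda\delta K^{-1/(2m)}.$$
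Put $\Phi(y)=\int_0^yp$. For $n$ beyond a threshold that does not depend on $k$, we have $|\Phi|\le2\delta$ on $[-1,1]$ and
$$\int(\Phi(h)-\Phi(\hat h))\,dF\ge\int v^2dF-C\Lambda\delta^2K^{-1/(2m)}\ge\frac{\delta^2}{16M\Lambda}.$$
By (2), the left side is at most $2\delta n^{-1/10}$. Hence $\delta\le32MKn^{-1/10}$.

Adding the two cases and the exceptional event, on which $\delta\le2$, proves the bound. ∎

### A.5 Proof of Theorem 3.2

Fix $\theta=\min(s,1)/2$ and $\gamma=1-\theta/8$. The sequence $\ell_k=k^\theta$ is admissible. In this subsection $S$ is the step of the smaller sequence $k^{\theta/2}$.

To gain the factor $\log\log n$, we match moments exactly. The product $q$ in the next proof is a fast decreasing polynomial in the sense of [10].

**Lemma A.6 (A localised oscillation).** *For each integer $K\ge4$ there is a real polynomial $b$ such that $b(\pm K)=0$, $\int_{-K}^K|b|\ge c$, $\int_{-K}^Kw^kb(w)\,dw=0$ for $0\le k<K$, and*
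$$|b(z)|\le Ce^{-c(1+|w|)^\gamma}\quad\text{if }w\in[-K,K]\text{ and }|z-w|\le c(1+|w|)^\gamma. \tag{9}$$

*Proof.* For $1\le j\le K^\gamma$, let $n_j$ be the least odd integer with $n_j\ge Kj^{-1/\gamma}$. With $T_n$ the Chebyshev polynomials, put
$$q(z)=\prod_j\frac{T_{n_j}(z)}{n_jz}.$$
Then $|q(0)|=1$ and $\deg q\le\sum_jn_j\le CK$.

Each factor is bounded by $1$ on $[-1,1]$. By Bernstein's inequality, its modulus at $z$ is at most $e^{n_jG(z)}\min(1,1/(n_j|z|))$. For $|z|\le2$, at least $\lfloor(K|z|/e)^\gamma\rfloor$ indices satisfy $n_j|z|\ge e$. Thus
$$|q(z)|\le\exp\big(1+CKG(z)-(K|z|/e)^\gamma\big).$$

Let $m$ be the least even integer with $m\ge\deg q+3K+2$, and let $L_m$ be the Legendre polynomial. It satisfies $\sqrt m\,(1-y^2)|L_m(y)|\le1$ on $[-1,1]$ [14, Theorem 7.3.3]. Also $|L_m(0)|=2^{-m}\binom m{m/2}\ge(2m)^{-1/2}$. Define
$$b(Kz)=\sqrt m\,L_m(z)\,(1-z^2)^{K+1}q(z).$$
Then $b(\pm K)=0$ and $|b(0)|\ge1/2$. The moments vanish by the orthogonality of $L_m$.

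For $|z|\le2$, Bernstein's inequality gives
$$|b(Kz)|\le\big(|1-z^2|e^{CG(z)}\big)^K\exp\big(1-(K|z|/e)^\gamma\big).$$
The function $|1-z^2|e^{CG(z)}$ is at most $1$ on $[-1,1]$. It is Lipschitz on $|z|\le2$, because $G$ is continuous and $|\nabla G|=|1-z^2|^{-1/2}$ off $[-1,1]$. Rescaling, for $w\in[-K,K]$ and $|z|\le2K$,
$$|b(z)|\le\exp\big(1+C|z-w|-(|z|/e)^\gamma\big).$$
This implies (9). Finally, (9) bounds $b'$ near $0$, so $\int_{-K}^K|b|\ge c$. ∎

**Lemma A.7 (Relative bounds for the step).** *For all $x$ and all integers $m,k\ge1$,*
$$|S^{(k)}(x)|\le(S(x)+e^{-m})\,k!\,(Cm^3k^{\theta/2})^k.$$

*Proof.* Let $d=m+k$ and $r=c(d+1)^{-\theta/2}$, with $c$ small. On $[x-r,x]$, the Taylor polynomial of $S$ of order $d$ at $x$ is within $e^{-d-1}$ of $S$. By monotonicity it is bounded there by $S(x)+e^{-m}$. Markov's inequality and $k!\ge(k/e)^k$ give
$$\frac{|S^{(k)}(x)|}{k!}\le(S(x)+e^{-m})\Big(\frac{2e^2d^2}{k^2r}\Big)^k.$$
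Conclude with $d/k\le2m$ and $d+1\le3mk$. ∎

We now build a function that climbs from $0$ to $K\ge4$ by repeated squaring. Choose $J$ with $K^{2^{1-J}}\in[2,4)$. Put $K_0=0$ and $K_j=K^{2^{j-J}}$ for $1\le j\le J$, so that
$$2^{2^{j-1}}\le K_j<2^{2^j}.$$
Let $d_j=j^{-2}$ for $j<J$, let $d_J=1$, and let $x_j=d_1+\dots+d_j<3$, with $x_0=0$. Let $H$ be the smooth odd function given for $x\ge0$ by
$$H(x)=\sum_{j=1}^J(K_j-K_{j-1})\,S\Big(\frac{x-x_{j-1}}{d_j}\Big).$$

Set $g=H/K$ and $\beta=b\circ H$. Both are bounded uniformly in $K$, and $g'=\beta=0$ outside $[-x_J,x_J]$. We show that they are $\ell$-bounded uniformly in $K$. By symmetry, it suffices to bound derivatives of order $k\ge1$ at $x\in[x_{j-1},x_j]$.

**The function $g$.** We have
$$|g^{(k)}(x)|\le(K_j/K)\,d_j^{-k}\,k!\,(Ck^{\theta/2})^k.$$
This suffices for $j=J$. For $j<J$ we have
$$K_j/K\le1/K_j\le2^{-2^{j-1}},\qquad d_j^{-k}=j^{2k}\le k^{\theta k/2}\exp(j^{4/\theta}),$$
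where the last inequality follows from $u^k\le k^ke^u$. The product $2^{-2^{j-1}}\exp(j^{4/\theta})$ is bounded in $j$, so $g$ is $\ell$-bounded.

**The function $\beta$.** Put $D=1+H(x)$ and $N=\lceil D^\gamma\rceil$. Apply Lemma A.7 with $m=2^j$, for which $K_je^{-m}\le1$. Since $j^28^j\le C(1+K_{j-1})^{\theta/8}\le CD^{\theta/8}$, we obtain
$$\frac{|H^{(i)}(x)|}{i!}\le D\,\big(CD^{\theta/8}i^{\theta/2}\big)^i\qquad(i\ge1).$$
Let $P$ be the Taylor polynomial of $H$ of order $k$ at $x$. With $c$ as in (9) and $c'$ small, summing a geometric series gives
$$|P(z)-H(x)|\le cD^\gamma\quad\text{for }|z-x|\le c'D^{-\theta/4}k^{-\theta/2}.$$
This radius is at least $c'/\ell_{\max(k,N)}$. By (9), $|b\circ P|\le Ce^{-cN}$ on the disc. Cauchy's estimate gives
$$|\beta^{(k)}(x)|\le Ck!\,(C\ell_{\max(k,N)})^ke^{-cN}.$$
By (4), $\beta$ is $\ell$-bounded.

**The lower bound.** Apply Lemma A.3 and substitute $w=H(x)$. We get
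$$\|h_1-h_0\|_1=\frac{c_0}K\int_{-K}^K|b|\ge\frac cK.$$
For $1\le k\le K$, the difference $\int_0^1(h_0^k-h_1^k)$ is a multiple of $\int_{-K}^Kw^{k-1}b(w)\,dw=0$.

Take $K=\lceil2\log n/\log\log n\rceil$. Lemma A.2(b) gives $\chi^2\le C^K/K!=n^{-2+o(1)}$, and Lemma A.2(a) completes the proof. ∎

### A.6 Proof of Theorem 3.3

The next lemma adapts the sign-change argument used for finite mixtures in [15].

**Lemma A.8 (Few crossings).** *If $g,h$ are links and $h-g$ has fewer than $K$ zeros in $[0,1]$, then $\|h-g\|_1\le8M\Delta_K(g,h)^{1/K}$.*

*Proof.* Let $x_1<\dots<x_s$, with $s<K$, be the points where $v=h-g$ changes sign. Put $y_j=h(x_j)=g(x_j)$ and $p(y)=\pm\prod_j(y-y_j)$.

For $y$ between $g(x)$ and $h(x)$, monotonicity gives $(y-y_j)(x-x_j)\ge0$. We can therefore choose the sign of $p$ so that $p(y)v(x)\ge0$ for all such $x,y$. By the Korkin–Zolotarev inequality,
$$\int_{g(x)}^{h(x)}p\ge4^{-s}|v(x)|^{s+1}.$$
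The absolute values of the coefficients of $\int_0^yp$ sum to at most $2^s$. Integrating against $F$ and using Jensen's inequality gives $(\int|v|\,dF)^{s+1}\le8^s\Delta_K$. Since $\frac18\int|v|\,dF\le1$, it follows that $(\frac18\int|v|\,dF)^K\le\Delta_K$. ∎

**Upper bounds.** Let $\omega_K$ be the supremum of $\|v\|_\infty$ over the differences $v$ of two members of the class that have at least $K$ zeros in $[0,1]$. Lemmas A.1 and A.8 and Jensen's inequality give
$$R_n\le\omega_K+C\sqrt K\,n^{-1/(2K)}. \tag{10}$$

For (i), we use Bang's theorem ([2]; see [12, Theorem A]). Let $A_j>0$ be non-decreasing. Let $u\not\equiv0$ satisfy $\|u\|_\infty\le1$ and $\|u^{(k)}\|_\infty\le A_1\cdots A_k$ for all $k$, and suppose that $u$ has at least $K$ zeros in $[0,1]$. The theorem states that
$$\sum_{\log(1/\|u\|_\infty)<j\le K}\frac1{A_j}<e.$$
By concavity, $\log(j+2)\ge(j/k)\log(k+2)$ for $j\le k$. So the theorem applies to $u=v/2$ with $A_j=Cj\log(j+2)$. Comparing the sum with an integral gives $3+\log(2/\|v\|_\infty)\ge K^c$, and hence $\omega_K\le C\exp(-K^c)$. Take $K=\lceil\sqrt{\log n}\rceil$ in (10).

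For (ii), divide $v$ by the Blaschke factors of $K$ zeros $z_j\in[0,1]$. The maximum principle gives, for $x\in[0,1]$,
$$|v(x)|\le2\prod_{j=1}^K\frac{\rho|x-z_j|}{\rho^2-z_jx}\le2\rho^{-K},$$
where we used $z_jx\le1-|x-z_j|$. The upper bound follows from (10) with
$$K=\Big\lceil\sqrt{\log n/(2\log\rho)}\Big\rceil. \tag{11}$$

For (iii), take $K=d+1$, for which $\omega_K=0$.

**Lower bounds.** Let $H$ be continuous on $[0,1]$ and let $\tau>0$. The polynomials $V$ of degree at most $K$ with $\|V\|_\infty=\tau$ form a $K$-dimensional sphere. The map
$$V\mapsto\Big(\int_0^1\big[(H+V)^k-(H-V)^k\big]\Big)_{1\le k\le K}$$
is odd and continuous. By the Borsuk–Ulam theorem it has a zero. For this $V$, the functions $H\pm V$ have the same first $K$ moments.

For (iii), take $K=d$, $H(x)=x$ and $\tau=1/(4d^2)$. Markov's inequality gives $|V'|\le1/2$. Apply Lemma A.2 to the links $a(H\pm V)$, with $a=cn^{-1/(2d+2)}$ and $c$ small.

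For (ii), take $K$ as in (11), and put
$$m=\sqrt K,\qquad H(x)=-e^{-mx},\qquad\tau=e^{-m}/(4K^2).$$
We show that this choice pushes almost all zeros of $V$ towards $0$, which is where the Blaschke bound is sharp.

By Markov's inequality, $|V'|\le H'/2$. So for $|u|\le1$, the function $H_u=H+uV$ has derivative between $H'/2$ and $3H'/2$. For every polynomial $p$ of degree less than $K$, the equality of moments gives
$$\int_0^1V\bar p=0,\qquad\text{where }\bar p(x)=\int_{-1}^1p(H_u(x))\,du. \tag{12}$$

Let $x_1<\dots<x_s$ be the sign changes of $V$ in $(0,1)$, and put $y_j=H(x_j)$. Then $H_u(x)-y_j$ has the sign of $x-x_j$. If $s<K$, the choice $p(y)=\prod_j(y-y_j)$ contradicts (12). Hence $s=K$ and $V(x)=A\prod_{j\le K}(x-x_j)$ for some $A\ne0$.

Now take $p(y)=\prod_{j<K}(y-y_j)$. The function $V\bar p$ changes sign only at $x_K$, so (12) gives
$$\int_0^1|V\bar p|=2\int_{x_K}^1|V\bar p|.$$
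On $[x_K,1]$ we have $0\le H_u(x)-y_j\le\frac32e^{-mx_j}$. The right side is therefore at most
$$|A|\,C^K\exp\Big(-m\sum_{j<K}x_j\Big).$$
On $[0,1/m]$ we have $|H_u(x)-y_j|\ge\frac12|H(x)-H(x_j)|\ge c|x-x_j|$. By the Korkin–Zolotarev inequality, the left side is at least
$$|A|\,c^K\int_0^{1/m}\prod_{j\le K}(x-x_j)^2\,dx\ge|A|\,(c/m)^{2K+1}.$$
Comparing the two bounds gives
$$\sum_{j\le K}x_j\le1+\frac{CK\log m}m=o(K).$$
Thus the empirical distribution of the zeros tends to the point mass at $0$.

Next we bound $A$. For fixed $\eta\in(0,1)$, the function $\psi(t)=\eta^{-1}\int_{1-\eta}^1\log|x-t|\,dx$ is continuous on $[0,1]$, and $\psi(0)\ge\log(1-\eta)$. Averaging the inequality $\log|V|\le0$ over $[1-\eta,1]$ gives
$$\frac{\log|A|}K\le-\frac1K\sum_j\psi(x_j)\le-\log(1-\eta)+o(1).$$
As $\eta$ is arbitrary, $|A|\le e^{o(K)}$. For $|z|\le\rho$ we conclude that
$$|V(z)|\le|A|\prod_j(\rho+x_j)\le\rho^Ke^{o(K)},\qquad|H(z)|\le e^{m\rho}=e^{o(K)}.$$

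So there is $a=\rho^{-K}e^{-o(K)}\le\rho^{-K}$ such that both links $h_\pm=a(H\pm V)$ belong to $\mathcal A_\rho$. By Markov's inequality, $\|V\|_1\ge c\tau/K^2$, and hence
$$\|h_+-h_-\|_1\ge\rho^{-K}e^{-o(K)}.$$
On $[0,1]$ we have $|h_\pm|\le2a$. Lemma A.2(b) and (11) give $\chi^2\le C^K\rho^{-2K^2}/K!=o(1/n)$. Lemma A.2(a) then yields $R_n(\mathcal A_\rho)\ge\rho^{-K}e^{-o(K)}$, which is the claimed lower bound. ∎
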